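# ON BOUNDED SENSITIVITY WITHOUT STRICT COMPLEMENTARITY IN SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sturm and Zhang proved that, under the primal-dual Slater condition and strict complementarity, the Jacobian of a central solution with respect to the right hand side stays bounded as the barrier parameter $\mu$ tends to zero. We ask what can be concluded in the opposite direction. Suppose that a semidefinite program satisfies the primal-dual Slater condition, that the Jacobian is bounded along its central path, and that strict complementarity fails. We show that the primal and the dual path then converge with the same exact order $\mu^{1/k}$, where $k$ is an integer. If the data are block diagonal with blocks of order at most $s$, then $2\le k\le 2s-1$, regardless of the number of blocks and constraints. Every integer in this range occurs. Without the bound on the Jacobian, the exponent can be exponentially small in the size of the problem even for $s=2$. Under the same hypotheses, the path converges to the analytic centers of the optimal sets and is analytic in $\mu^{1/q}$, where $q=\operatorname{lcm}(2,\dots,k)$. For second order cone programs these hypotheses leave only $k=2$ and $k=3$.

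**Key words:** central path, semidefinite programming, sensitivity, strict complementarity, rate of convergence.

**AMS subject classification:** 90C22, 90C31, 90C51.

## 1 Introduction

In linear programming, the derivative of a central solution with respect to the right hand side has a bound that depends only on the constraint matrix. This follows from the theorem of Dikin, Stewart and Todd on scaled projections, which also underlies the complexity theory of Vavasis and Ye [16]. Sturm and Zhang [15] showed that such a uniform bound fails in semidefinite programming (SDP). They also proved a substitute: for a fixed problem with interior solutions and a strictly complementary solution pair, the Jacobian converges along the central path.

Strict complementarity has other consequences for such a problem. The central path converges to the analytic centers of the optimal sets, its distance to the limit is $O(\mu)$, and it is analytic at $\mu=0$; see Luo, Sturm and Zhang [11] and Halická [8].

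Without strict complementarity much less is true. The limit need not be the analytic center [9], and the exponent of convergence can be exponentially small in the matrix order $n$ [6, Example 3.3]. For a problem with $m$ constraints, Basu and Mohammad-Nezhad [2] bound the distance to the limit by $O(\mu^{1/\gamma})$ with $\gamma=2^{O(m+n^2)}$. In [3] they study the substitution $\mu\mapsto\mu^q$ that restores analyticity. The size of $q$ matters for the higher order method of Mohammad-Nezhad, Sampourmahani and Terlaky [12].

Slow convergence is linked to the singularity degree by the error bound of Sturm [14] and by the work of Sremac, Woerdeman and Wolkowicz [13]. Closest to our conclusions is the result of da Cruz Neto, Ferreira and Monteiro [5]. They assume that the degenerate blocks of the path are $O(\sqrt\mu)$, and deduce convergence of order $O(\sqrt\mu)$ and analyticity in $\mu^{1/4}$.

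This paper concerns the converse of the theorem of Sturm and Zhang, which to our knowledge has not been studied. *If the Jacobian is bounded along the central path, how much of strict complementarity must remain?*

Strict complementarity itself can fail, since nondegenerate problems also have a bounded Jacobian. One might then guess that the only other possible order of convergence is $\sqrt\mu$. This is false as well: we give a problem of order four with a bounded Jacobian whose central path converges like $\mu^{1/3}$.

Nevertheless, the possibilities are very restricted. Assume the primal-dual Slater condition, a bounded Jacobian, and failure of strict complementarity. Let $(X^*,Z^*)$ be the limit of the central path, let $d=n-\operatorname{rank}X^*-\operatorname{rank}Z^*$, and let $s$ be the order of the largest diagonal block of the data. We prove that
$$\|X(\mu)-X^*\|=\Theta(\mu^{1/k}),\qquad \|Z(\mu)-Z^*\|=\Theta(\mu^{1/k})$$
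for one integer $k$ with
$$2\le k\le\min\{2s-1,\ d+1\}.$$
Moreover, $X^*$ and $Z^*$ are the analytic centers, and the path is analytic in $\mu^{1/q}$ with $q=\operatorname{lcm}(2,\dots,k)$. Every $k$ between $2$ and $2s-1$ occurs. For each block size, we therefore obtain the complete list of orders of convergence that a bounded Jacobian permits.

We use Puiseux expansions of the central path, as in [2, 3]. We also use the observation, familiar from the layered analysis of [16], that a bounded scaled projection separates variables of different magnitudes. The new element is the rotation of the eigenvectors. After scaling, this rotation converges to a nilpotent matrix. If the Jacobian is bounded, each homogeneous part of that matrix is an infinitesimal symmetry of the limiting constraints, and these symmetries force the exponent to be a unit fraction.

**Plan of the paper.** Section 2 introduces the problem and the Jacobian. Section 3 constructs the scaled limit of the central path, and Section 4 derives from it the decay rates of the eigenvalues. The main theorems are in Section 5. Section 6 discusses their consequences and limitations. The examples, including the construction that proves sharpness, are in the Appendix.

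## 2 The central path and its Jacobian

Let $\mathcal S^{n\times n}$ be the space of real symmetric matrices of order $n$, with inner product $X\bullet Y=\operatorname{tr}XY$ and the Frobenius norm. We consider the pair
$$\begin{array}{lll}(P)&\text{minimize } C\bullet X&\text{subject to } A[i]\bullet X=b_i\ (i=1,\dots,m),\quad X\succeq0,\\[2pt] (D)&\text{maximize } b^{\mathrm T}y&\text{subject to } \sum_i y_iA[i]+Z=C,\quad Z\succeq0.\end{array}$$
The matrices $C$ and $A[i]$ have a common block diagonal structure with blocks of order at most $s$. One may always take $s=n$. We write $A$ for the map $X\mapsto(A[i]\bullet X)_{i=1}^m$, and $\mathcal L\subseteq\mathcal S^{n\times n}$ for its kernel. The following is assumed throughout.

**Assumption 1** *The $A[i]$ are linearly independent, and both $(P)$ and $(D)$ have positive definite feasible solutions.*

The central path consists of the feasible pairs with $X(\mu)Z(\mu)=\mu I$, $\mu>0$. Both matrices are block diagonal. As $\mu\downarrow0$ they converge to optimal solutions $X^*$ and $Z^*$. The range of every primal optimal solution is contained in that of $X^*$, and likewise for the dual [7, 9]. Thus strict complementarity holds exactly when
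$$d:=n-\operatorname{rank}X^*-\operatorname{rank}Z^*$$
is zero. The *analytic center* of the primal optimal set is the optimal solution whose restriction to the range of $X^*$ has the largest determinant. The dual analytic center is defined in the same way.

Let $D=D(\mu)$ be the operator $Y\mapsto X(\mu)YX(\mu)$. The derivative of the central solution in a direction $\Delta b$ satisfies
$$A\,\Delta X=\Delta b,\qquad \Delta Z\in\mathcal L^\perp,\qquad \mu\,\Delta X+D\,\Delta Z=0.\tag{2.1}$$
Hence, as in [15], the Jacobian is $\partial X/\partial b^{\mathrm T}=DA^{\mathrm T}(ADA^{\mathrm T})^{-1}$. It is bounded if and only if
$$Q=Q(\mu):=DA^{\mathrm T}(ADA^{\mathrm T})^{-1}A$$
is bounded. The operator $Q$ projects onto $D\mathcal L^\perp$ along $\mathcal L$.

A dot will denote differentiation with respect to $\mu$. Differentiating $Z=\mu X^{-1}$ gives $X=\mu\dot X+D\dot Z$, with $\dot X\in\mathcal L$ and $\dot Z\in\mathcal L^\perp$. Therefore
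$$\mu\dot X=(\mathrm{Id}-Q)X,\qquad QD=DQ^{\mathrm T},\qquad \operatorname{Img}Q^{\mathrm T}=\mathcal L^\perp.\tag{2.2}$$

The property that we study is the following. It concerns one fixed problem, and no uniformity in $b$ is required.

**Assumption 2** *The Jacobian $\partial X/\partial b^{\mathrm T}$, or equivalently $Q(\mu)$, is bounded as $\mu\downarrow0$.*

Interchanging $(X,\mathcal L)$ with $(Z,\mathcal L^\perp)$ replaces $Q$ by $(\mathrm{Id}-Q)^{\mathrm T}$. So Assumption 2 is symmetric between the primal and the dual.

By [15, Lemma 4.1], Assumption 2 holds if $d=0$. It also holds under the nondegeneracy conditions of [1], whatever the value of $d$. This is a variant of the nonsingularity results of Chan and Sun [4], and we include a short proof.

**Proposition 2.1** *Suppose that no nonzero $Y\in\mathcal L$ satisfies $Z^*Y=0$, and no nonzero $Y\in\mathcal L^\perp$ satisfies $X^*Y=0$. Then Assumption 2 holds.*

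**Proof.** Otherwise (2.1) has solutions along a sequence $\mu\downarrow0$ with $\Delta b\to0$ and $(\Delta X,\Delta Z)\to(\bar X,\bar Z)\neq0$. Here $\bar X\in\mathcal L$ and $\bar Z\in\mathcal L^\perp$.

Use orthonormal eigenbases of $X(\mu)$, which converge along a subsequence, and let $\lambda_i$ be the eigenvalues. Then $\Delta X_{ij}=-(\lambda_i\lambda_j/\mu)\Delta Z_{ij}$. The products $\bar X_{ij}\bar Z_{ij}$ are thus nonpositive. Their sum is zero, so all of them vanish.

If $Z^*_{ii}>0$, then $\lambda_i\lambda_j/\mu$ is bounded, and hence $\bar X_{ij}=0$ for all $j$. If $X^*_{ii}>0$, then its reciprocal is bounded, and hence $\bar Z_{ij}=0$ for all $j$. So $Z^*\bar X=0$ and $X^*\bar Z=0$, a contradiction. **Q.E.D.**

The central path is semialgebraic. For small $\mu>0$ it is therefore given by a *Puiseux series*, that is, a convergent Laurent series in $\mu^{1/\nu}$ for some positive integer $\nu$; see [2, 3]. Every nonzero matrix-valued Puiseux series $F$ satisfies
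$$F=\mu^\epsilon(F_0+o(1)),\qquad \mu\dot F=\mu^\epsilon(\epsilon F_0+o(1))\tag{2.3}$$
for some rational $\epsilon$ and some $F_0\ne0$. In particular, a bounded $F$ converges, and then $\mu\dot F\to0$. It follows that either $Q^*=\lim Q(\mu)$ exists or $\|Q(\mu)\|$ grows like a negative power of $\mu$.

## 3 Scaling along the central path

By Rellich's theorem [10, Chapter II, §6], a symmetric matrix that depends analytically on a real parameter has analytic eigenvalues and analytic orthonormal eigenvectors. Apply this to each block of $X$, with parameter $\mu^{1/\nu}$. We obtain Puiseux series
$$X=U\Lambda U^{\mathrm T},\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad \lambda_i=\mu^{w_i}(c_i+o(1)),\quad c_i>0,$$
where $U$ is orthogonal and block diagonal. We call $w_1,\dots,w_n$ the *exponents*. They lie in $[0,1]$, because $X$ and $Z=\mu X^{-1}$ are bounded. Exactly $d$ of them lie in $(0,1)$.

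Put $G=U\Lambda^{1/2}$, so that $X=GG^{\mathrm T}$. Let $P(\mu)$ be the orthogonal projection onto $G^{-1}\mathcal LG^{-\mathrm T}$. The orthogonal complement of this space is $G^{\mathrm T}\mathcal L^\perp G$, which the map $Y\mapsto GYG^{\mathrm T}$ sends onto $D\mathcal L^\perp$. Consequently,
$$(\mathrm{Id}-Q)(GYG^{\mathrm T})=G\,(P(\mu)Y)\,G^{\mathrm T}\qquad\text{for all }Y\in\mathcal S^{n\times n}.\tag{3.1}$$
Being a bounded Puiseux series, $P(\mu)$ converges to an orthogonal projection $P$. Let $\mathcal L_0$ be the range of $P$.

For a square matrix $K$ and a symmetric matrix $Y$, write
$$K*Y:=KY+YK^{\mathrm T}.$$
The operator $K*$ has adjoint $K^{\mathrm T}*$, and its exponential is $Y\mapsto e^KYe^{K^{\mathrm T}}$. We call $K$ *raising* if $K_{ij}=0$ whenever $w_i\le w_j$. Finally, define
$$W(\mu):=2\mu\,G^{-1}\dot G,\qquad H:=\operatorname{diag}(w_1,\dots,w_n).$$

**Lemma 3.1** *The matrix $W(\mu)$ converges to $W=H+N$, where $N$ is raising and block diagonal. Moreover, $W+W^{\mathrm T}=2P(I)$, and $\mathcal L_0$ is invariant under $W*$.*

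**Proof.** We have $2\mu\dot X=G(W(\mu)+W(\mu)^{\mathrm T})G^{\mathrm T}$. By (2.2) and (3.1), this gives
$$W(\mu)+W(\mu)^{\mathrm T}=2P(\mu)(I),\tag{3.2}$$
which is bounded. On the other hand,
$$W(\mu)=\mu\Lambda^{-1}\dot\Lambda+2\Lambda^{-1/2}(\mu U^{\mathrm T}\dot U)\Lambda^{1/2}.$$
By (2.3), the first term tends to $H$, and $\mu U^{\mathrm T}\dot U\to0$. Hence the $(i,j)$ entry of the second term tends to zero when $w_i\le w_j$. The remaining entries converge by (3.2). This proves all the assertions except the invariance.

For $Y\in\mathcal L_0$, put $Y(\mu)=P(\mu)Y$, so that $Y(\mu)\to Y$. The curve $GY(\mu)G^{\mathrm T}$ lies in $\mathcal L$, and so does its derivative. This means that
$$W(\mu)*Y(\mu)+2\mu\dot Y(\mu)$$
is fixed by $P(\mu)$. Letting $\mu\downarrow0$ yields $W*Y\in\mathcal L_0$. **Q.E.D.**

We now bring in Assumption 2. Say that $Y\in\mathcal S^{n\times n}$ has *weight* $\beta$ if $Y_{ij}=0$ whenever $w_i+w_j\ne2\beta$. Every symmetric matrix is a unique sum of mutually orthogonal parts of distinct weights.

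Let $E_\beta$ be the diagonal projection onto the coordinates with $w_i=\beta$. It is zero if $\beta$ is not an exponent. Split $N$ as
$$N=\sum_{\delta>0}N_\delta,$$
where $N_\delta$ keeps the entries with $w_i-w_j=2\delta$. Then $N_\delta E_\beta=E_{\beta+2\delta}N_\delta$, and $N_\delta*$ increases weights by $\delta$. The part of $N+N^{\mathrm T}$ of weight $\beta$ is
$$S_\beta:=\sum_{\delta>0}N_\delta*E_{\beta-\delta}.\tag{3.3}$$

**Lemma 3.2** *Under Assumption 2, the space $\mathcal L_0$ is invariant under every $N_\delta*$, and $\mathcal L_0^\perp$ is invariant under every $N_\delta^{\mathrm T}*$. For all $\beta$,*
$$2\beta E_\beta+S_\beta\in\mathcal L_0,\qquad 2(1-\beta)E_\beta-S_\beta\in\mathcal L_0^\perp.\tag{3.4}$$

**Proof.** Let $Y$ and $Y'$ have weights $\beta>\beta'$. Then $GYG^{\mathrm T}=O(\mu^\beta)$ and $G^{-\mathrm T}Y'G^{-1}=O(\mu^{-\beta'})$. By (3.1) and Assumption 2,
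$$Y'\bullet P(\mu)Y=(G^{-\mathrm T}Y'G^{-1})\bullet(\mathrm{Id}-Q)(GYG^{\mathrm T})=O(\mu^{\beta-\beta'}).$$
Thus $Y'\bullet PY=0$. Since $P$ is self-adjoint, it preserves weights. Therefore $\mathcal L_0$ and $\mathcal L_0^\perp$ contain all parts of their elements.

Let $Y\in\mathcal L_0$ have weight $\beta$. By Lemma 3.1, the matrix
$$W*Y=2\beta Y+\sum_\delta N_\delta*Y$$
lies in $\mathcal L_0$. Its terms have distinct weights, so each of them lies in $\mathcal L_0$. The invariance of $\mathcal L_0^\perp$ follows by taking adjoints.

Finally, (3.4) is the part of weight $\beta$ of the relations $W+W^{\mathrm T}\in\mathcal L_0$ and $2I-W-W^{\mathrm T}\in\mathcal L_0^\perp$. **Q.E.D.**

## 4 The exponents

Assumption 2 is in force in this section. The arguments use only the conclusions of Lemma 3.2 and the fact that $N$ is raising and block diagonal. These properties are preserved by the substitution
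$$(w_i,\ N,\ \mathcal L_0)\ \longmapsto\ (1-w_i,\ -N^{\mathrm T},\ \mathcal L_0^\perp).\tag{4.1}$$

A number $\delta>0$ with $N_\delta\ne0$ will be called a *step*. The substitution (4.1) does not change the set of steps. In a sum of steps, repetitions are allowed.

**Lemma 4.1**

1. *A number $\beta\in(0,1)$ is an exponent if and only if $S_\beta\ne0$.*
2. *If $\beta\in(0,1)$ is an exponent, then both $\beta$ and $1-\beta$ are sums of steps.*
3. *If $\mathcal L_0$ contains a nonzero positive semidefinite matrix of weight $\beta$, then $\beta=1$.*

**Proof.** Since $N$ is raising, $E_\beta S_\beta E_\beta=0$. The two matrices in (3.4) are orthogonal, and so
$$\|S_\beta\|^2=4\beta(1-\beta)\operatorname{tr}E_\beta.$$
This proves the first statement.

If $\beta\in(0,1)$ is an exponent, it follows from (3.3) that $\beta-\delta$ is an exponent for some step $\delta$. Repeating this argument leads to $0$ after finitely many subtractions. So $\beta$ is a sum of steps. By (4.1), so is $1-\beta$.

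A positive semidefinite matrix $Y$ of weight $\beta$ has $Y_{ii}=0$ unless $w_i=\beta$. Hence $Y=E_\beta YE_\beta$ and $Y\bullet S_\beta=0$. If $Y\in\mathcal L_0$, the second relation in (3.4) gives $(1-\beta)\operatorname{tr}Y=0$. **Q.E.D.**

Call a step *primitive* if it is not a sum of two or more steps. The next lemma is the main point of the paper.

**Lemma 4.2** *Every primitive step equals $1/k$ for an integer $k$ with $2\le k\le2s-1$. For this $k$, all of $0,\ 1/k,\ 2/k,\ \dots,\ 1$ are exponents.*

**Proof.** Let $\delta$ be a primitive step, and put $K=N_\delta$. This matrix is nilpotent. For $Y\in\mathcal L_0$, Lemma 3.2 shows that the polynomial $e^{tK}Ye^{tK^{\mathrm T}}$ takes its values in $\mathcal L_0$. Hence all its coefficients lie in $\mathcal L_0$.

We first show that we may assume $KE_0\ne0$. Let $h\ge1$ be maximal with $K^h\ne0$, and let $a$ be the smallest exponent with $K^hE_a\ne0$. Take $Y=2aE_a+S_a$. The coefficient of $t^{2h}$ is a positive multiple of $K^hY(K^h)^{\mathrm T}$.

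Each term of $S_a$ has a factor $E_{a'}$ with $a'<a$ on its left or on its right. Thus $K^hS_a(K^h)^{\mathrm T}=0$, and
$$2a\,K^hE_a(K^h)^{\mathrm T}\in\mathcal L_0.$$
This matrix is positive semidefinite and has weight $a+2h\delta$. By Lemma 4.1, either $a=0$ or $a+2h\delta=1$. In the first case $KE_0\ne0$. In the second case $K^{\mathrm T}E_1\ne0$, and (4.1) reduces this to the first case.

Next we compute $S_\delta$. If $\delta'<\delta$ is a step, then $\delta-\delta'$ cannot be an exponent. Otherwise it would be a sum of steps, and $\delta$ would not be primitive. So (3.3) reduces to $S_\delta=K*E_0\ne0$. Since $0<\delta\le1/2$, Lemma 4.1 gives $E_\delta\ne0$.

Now take $Y=2\delta E_\delta+K*E_0$. We find that all coefficients of
$$2\delta\,e^{tK}E_\delta e^{tK^{\mathrm T}}+\frac{d}{dt}\Big(e^{tK}E_0e^{tK^{\mathrm T}}\Big)\tag{4.2}$$
lie in $\mathcal L_0$. Let $r\ge0$ and $p\ge1$ be maximal with $K^rE_\delta\ne0$ and $K^pE_0\ne0$. The two summands in (4.2) have degrees $2r$ and $2p-1$. Their leading coefficients are positive multiples of
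$$K^rE_\delta(K^r)^{\mathrm T}\qquad\text{and}\qquad K^pE_0(K^p)^{\mathrm T}.$$
These are nonzero positive semidefinite matrices, of weights $(2r+1)\delta$ and $2p\delta$.

Put $k=\max\{2r+1,2p\}\ge2$. The leading coefficient of (4.2) is then nonzero, positive semidefinite and of weight $k\delta$. By Lemma 4.1, $k\delta=1$.

It remains to bound $k$. Put $g=\lfloor k/2\rfloor$. We have $K^gE_0\ne0$ if $k$ is even, and $K^gE_\delta\ne0$ if $k$ is odd. In both cases there are indices $i_0,\dots,i_g$ with
$$K_{i_ji_{j-1}}\ne0\quad(1\le j\le g),\qquad w_{i_j}=1-\frac{2(g-j)}{k}\quad(0\le j\le g).$$
As $K$ is block diagonal, these indices belong to one block. That block contains $g+1$ distinct exponents. Hence $g+1\le s$, which means $k\le2s-1$.

If $\beta$ is the midpoint of $w_{i_{j-1}}$ and $w_{i_j}$, then $S_\beta\ne0$, so $\beta$ is an exponent. The $w_{i_j}$, these midpoints and the exponent $0$ account for all multiples of $1/k$ in $[0,1]$. **Q.E.D.**

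**Theorem 4.1** *Suppose that Assumptions 1 and 2 hold and that $d\ge1$. Then there is an integer $k$ with $2\le k\le\min\{2s-1,d+1\}$ such that:*

1. *all of $0,1/k,\dots,1$ are exponents;*
2. *no exponent lies in $(0,1/k)$ or in $(1-1/k,1)$;*
3. *all steps and exponents are integer multiples of $1/q$, where $q=\operatorname{lcm}(2,\dots,k)$.*

**Proof.** Since $d\ge1$, there is a step by Lemma 4.1. The smallest step is primitive. By Lemma 4.2 it equals $1/k$ with $2\le k\le2s-1$, and the first statement holds. In particular, $k-1\le d$.

The second statement follows from Lemma 4.1, because a sum of steps is at least $1/k$. Every primitive step is $1/k'$ for some integer $k'$ with $2\le k'\le k$. Every step, and hence every exponent in $(0,1)$, is a sum of primitive steps. This gives the third statement. **Q.E.D.**

## 5 Convergence of the central path

The decay of the eigenvalues does not by itself give the order of convergence of $X(\mu)$, since the path could drift slowly along the optimal set. We use Assumption 2 once more to exclude this.

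**Lemma 5.1** *Under the hypotheses of Theorem 4.1, $X^*$ is the analytic center of the primal optimal set. Both $\|X(\mu)-X^*\|$ and the distance from $X(\mu)$ to that set are $\Theta(\mu^{1/k})$.*

**Proof.** Put $\alpha=1/k$. Choose a fixed orthonormal basis in which
$$X^*=\begin{bmatrix}X_B^*&0\\0&0\end{bmatrix},\quad X_B^*\succ0,\qquad X(\mu)=\begin{bmatrix}X_B&X_U\\X_U^{\mathrm T}&X_R\end{bmatrix}.$$
Define
$$V=\begin{bmatrix}I\\X_U^{\mathrm T}X_B^{-1}\end{bmatrix},\qquad Y=\begin{bmatrix}X_B^{-1}&0\\0&0\end{bmatrix},\qquad X_S=X_R-X_U^{\mathrm T}X_B^{-1}X_U.$$
The matrix $X$ is congruent to $X_B\oplus X_S$ by a transformation that tends to the identity. Its vanishing eigenvalues are $O(\mu^\alpha)$, and hence $X_S=O(\mu^\alpha)$. Therefore
$$DY=VX_BV^{\mathrm T}=X+O(\mu^\alpha).\tag{5.1}$$

Let $R=(\mathrm{Id}-Q)^{\mathrm T}Y$, and let $R_B$ be its leading block. The matrix $R$ is bounded, and $R-Y\in\mathcal L^\perp$. By (2.2), (5.1) and Assumption 2,
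$$XRX=(\mathrm{Id}-Q)DY=\mu\dot X+O(\mu^\alpha).$$
By (5.1) we also have $XRX=VMV^{\mathrm T}+O(\mu^\alpha)$, where $M=X_BV^{\mathrm T}RVX_B$. Comparing blocks gives
$$\mu\dot X_B=M+O(\mu^\alpha),\qquad \mu\dot X_U=MX_B^{-1}X_U+O(\mu^\alpha).\tag{5.2}$$

The first relation shows that $M\to0$. Suppose that $X_U=\mu^\epsilon(F_0+o(1))$ with $F_0\ne0$ and $0<\epsilon<\alpha$. Then the second relation and (2.3) give $\epsilon F_0=0$, which is impossible. Thus $X_U=O(\mu^\alpha)$, and so $X_R=O(\mu^\alpha)$.

It follows that $M=X_BR_BX_B+O(\mu^\alpha)$. The first relation in (5.2) now reads
$$R_B=-\mu\frac{d}{d\mu}X_B^{-1}+O(\mu^\alpha).$$
Take any $\Delta$ with $\Delta\oplus0\in\mathcal L$, and put $f(\mu)=X_B^{-1}\bullet\Delta$. Since $R-Y\in\mathcal L^\perp$, we have
$$f=R_B\bullet\Delta=-\mu\dot f+O(\mu^\alpha).$$
So the derivative of $\mu f$ is $O(\mu^\alpha)$. As $f$ is bounded, integration from $0$ gives
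$$X_B^{-1}\bullet\Delta=O(\mu^\alpha).\tag{5.3}$$
In particular, $(X_B^*)^{-1}\bullet\Delta=0$. Every optimal solution differs from $X^*$ by such a matrix $\Delta\oplus0$. By the concavity of $\log\det$, the matrix $X^*$ is the analytic center.

Suppose now that $X-X^*=\mu^\epsilon(F_0+o(1))$ with $F_0\ne0$ and $0<\epsilon<\alpha$. Then $F_0\in\mathcal L$. By the bounds on $X_U$ and $X_R$, it has the form $\Delta\oplus0$. For this $\Delta$,
$$X_B^{-1}\bullet\Delta=-\mu^\epsilon\Big(\big\|(X_B^*)^{-1/2}\Delta(X_B^*)^{-1/2}\big\|^2+o(1)\Big),$$
contradicting (5.3). Hence $X-X^*=O(\mu^\alpha)$.

For the lower bound, note that every optimal solution has rank at most $\operatorname{rank}X^*$. Its distance to $X(\mu)$ is therefore at least the largest vanishing eigenvalue of $X(\mu)$, which is $\Theta(\mu^\alpha)$. **Q.E.D.**

**Lemma 5.2** *Under the hypotheses of Theorem 4.1, $X$ and $Z$ are convergent power series in $\mu^{1/q}$.*

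**Proof.** For a Puiseux series $F$, let $\hat F$ be obtained by multiplying the coefficient of each $\mu^\epsilon$ by $\exp(2\pi\sqrt{-1}\,q\epsilon)$. This operation respects sums, products, inverses and $\mu\,d/d\mu$. It fixes $\mu$, the constants, and the limits of bounded series. We must show that $\hat X=X$.

Put $T=G^{-1}\hat G$ and $\Gamma=\operatorname{diag}((-1)^{qw_i})$. Since $U^{\mathrm T}\hat U\to I$,
$$T_{ij}=\mu^{(w_j-w_i)/2}\,(\Gamma_{ij}+o(1)).\tag{5.4}$$
Write $T=\mu^\epsilon(T_0+o(1))$ with $T_0\ne0$. The diagonal entries show that $\epsilon\le0$. From $2\mu\dot T=T\hat W(\mu)-W(\mu)T$ we obtain
$$T_0W-WT_0=2\epsilon T_0.\tag{5.5}$$

We need the following observation. Let $B\ne0$ be raising, and let $(i,j)$ minimize $w_i-w_j$ among its nonzero entries. Then $BN$ and $NB$ vanish at $(i,j)$, and so
$$(BW-WB)_{ij}=(w_j-w_i)B_{ij}\ne0.\tag{5.6}$$

If $\epsilon<0$, then $T_0$ is raising by (5.4). By (5.5) and (5.6), there is an off-diagonal entry with $(T_0)_{ij}\ne0$ and $2\epsilon=w_j-w_i$. This contradicts (5.4).

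Hence $\epsilon=0$, the matrix $T_0$ commutes with $W$, and $T_0-\Gamma$ is raising. The matrix $\Gamma$ also commutes with $W$, because $q(w_i-w_j)$ is even whenever $N_{ij}\ne0$. So (5.6) forces $T_0=\Gamma$. Consequently,
$$Y:=G^{-1}(\hat X-X)G^{-\mathrm T}=TT^{\mathrm T}-I\to0.$$

The matrices $\hat X-X$ and $Z-\hat Z$ lie in the complexifications of $\mathcal L$ and $\mathcal L^\perp$, respectively. Also $\hat Z=\mu\hat X^{-1}$. With a bar denoting complex conjugation, it follows that
$$0=\frac1\mu\operatorname{tr}\Big(\overline{(\hat X-X)}\,(Z-\hat Z)\Big)=\operatorname{tr}\Big(\bar Y\big(I-(I+Y)^{-1}\big)\Big)=\|Y\|^2+O(\|Y\|^3).$$
Thus $Y=0$ for small $\mu$. This gives $\hat X=X$ and $\hat Z=Z$. **Q.E.D.**

We can now answer the question posed in the introduction.

**Theorem 5.1** *Suppose that $(P)$ and $(D)$ satisfy Assumption 1, that their data have blocks of order at most $s$, and that $\partial X/\partial b^{\mathrm T}$ is bounded along the central path as $\mu\downarrow0$. Then either strict complementarity holds, or there is an integer $k$ with*
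$$2\le k\le\min\{2s-1,\ d+1\}$$
*for which the following statements are true.*

1. *The distances $\|X(\mu)-X^*\|$ and $\|Z(\mu)-Z^*\|$ are both $\Theta(\mu^{1/k})$. So are the distances from $X(\mu)$ and $Z(\mu)$ to the respective optimal sets.*
2. *The limits $X^*$ and $Z^*$ are the analytic centers of the optimal sets.*
3. *The central path is analytic at $0$ as a function of $\mu^{1/q}$, where $q=\operatorname{lcm}(2,\dots,k)$.*

**Proof.** Combine Theorem 4.1 with Lemmas 5.1 and 5.2. The proof of Lemma 5.1 applies equally to the dual. Indeed, Assumption 2 is symmetric, and the exponents $1-w_i$ of $Z$ include $0$ and have smallest positive value $1/k$. **Q.E.D.**

The bound in terms of $s$ and the value of $q$ are both best possible.

**Theorem 5.2** *For every integer $k\ge2$ there is a problem satisfying Assumptions 1 and 2, with blocks of order at most $\lfloor k/2\rfloor+1$, such that*
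$$d\ge1,\qquad \|Q^*\|=1,\qquad \|X(\mu)-X^*\|=\Theta(\mu^{1/k}).$$
*The problem can be chosen so that its central path is analytic in $\mu^{1/q'}$ only if $\operatorname{lcm}(2,\dots,k)$ divides $q'$. Alternatively, without the restriction on the blocks, the three displayed properties can be obtained with $n=2^k$.*

**Proof.** See Example 3 in the Appendix. **Q.E.D.**

**Corollary 5.1** *Consider a linear optimization problem over a product of second order cones, with independent constraints and with primal and dual interior solutions. Suppose that strict complementarity fails and that $\partial x/\partial b^{\mathrm T}$ is bounded along the central path. Then the primal and dual paths converge with the same exact order, either $\mu^{1/2}$ or $\mu^{1/3}$, and they are analytic in $\mu^{1/6}$.*

**Proof.** Choose sufficiently many anticommuting symmetric orthogonal matrices $\Omega_j$ of a common order $\ell$. Represent the variable of each cone by the block $x_0I+\sum_jx_j\Omega_j$. This map multiplies inner products by $\ell$, and it preserves the cones and Jordan inverses.

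Apply it to the objective and to the constraint vectors, and multiply $b$ by $\ell$. The central path of the resulting SDP is the image of the original path for every $b$, so Assumptions 1 and 2 hold and $d\ge1$.

Each block of $X(\mu)$ has at most two distinct eigenvalues. The proof of Lemma 4.2 uses $s$ only as a bound on the number of distinct exponents in a block. Hence Theorem 5.1 holds with $k\le3$. **Q.E.D.**

## 6 Discussion

Sturm and Zhang obtained the convergence of the Jacobian as a consequence of strict complementarity. Theorem 5.1 shows that this consequence alone recovers much of the regularity of the central path. Their formula for the limit point also survives. Letting $\mu\downarrow0$ in (2.2) gives
$$X^*=Q^*A^{\mathrm T}(AA^{\mathrm T})^{-1}b$$
whenever $Q^*$ exists, and by Theorem 5.1 this point is still the analytic center.

The theorem can also be read as a test for ill-conditioning. Suppose that $d\ge1$ and that one of the following occurs:

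- the primal and dual paths converge with different orders;
- the path converges more slowly than $\mu^{1/(2s-1)}$;
- the limit is not the analytic center.

Then the Jacobian grows like a negative power of $\mu$.

It is the existence of $Q^*$, rather than its size, that carries this information. By Theorem 5.2, the smallest possible value $\|Q^*\|=1$ is compatible with every order $\mu^{1/k}$. In Example 1 it is even compatible with an analytic center that fails to be Lipschitz at the given $b$.

Two matters are not settled here. First, we have not given a necessary and sufficient criterion for Assumption 2. Example 2 shows that the order of convergence alone does not provide one. Second, our bound on $k$ is sharp in the block size, but we do not claim that it is sharp in the total order $n$. For $n\ge4$, the largest possible $k$ lies between $\lfloor\log_2n\rfloor$ and $n-1$. It would be interesting to know whether a bounded Jacobian forces $k=O(\log n)$.

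## Appendix

**Example 1** *A problem of order four with a bounded Jacobian and $k=3$.*

For $b=(1,0,0)$, consider
$$\text{minimize } x_{44}\quad\text{subject to}\quad x_{11}=b_1,\quad x_{33}-x_{12}=b_2,\quad 2x_{34}-x_{22}=b_3,\quad X\succeq0.$$
With $\tau=\mu^{1/3}$, the central path is
$$X=\begin{bmatrix}1&\tau\\\tau&2\tau^2\end{bmatrix}\oplus\begin{bmatrix}\tau&\tau^2\\\tau^2&2\tau^3\end{bmatrix},\qquad Z=\begin{bmatrix}2\tau^3&-\tau^2\\-\tau^2&\tau\end{bmatrix}\oplus\begin{bmatrix}2\tau^2&-\tau\\-\tau&1\end{bmatrix}.$$
Solving (2.1) gives
$$\Delta x_{12}=\tfrac23\tau\,\Delta b_1-\tfrac13\Delta b_2,\qquad \Delta x_{22}=\tfrac23\tau^2\Delta b_1-\tfrac13\Delta b_3,\qquad \Delta x_{44}=\tfrac23(\tau\,\Delta b_3-\tau^2\Delta b_2).$$
The other entries of the two blocks follow from the constraints. Thus the Jacobian is bounded, and $Q^*$ is the orthogonal projection onto $\mathcal L^\perp$. Here $k=3=2s-1=d+1$.

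For $b=(1,0,-\epsilon)$ with $\epsilon>0$, the analytic center of the optimal set maximizes $x_{12}(\epsilon-x_{12}^2)$. It therefore has $x_{12}=\sqrt{\epsilon/3}$, which is not Lipschitz at $\epsilon=0$.

**Example 2** *Two problems with $s=2$ and an unbounded Jacobian.*

Both problems are written in the form $(D)$. They have interior solutions and nonempty bounded optimal sets, so Assumption 1 holds.

The first is a block version of [6, Example 3.3]:
$$\text{minimize } y_r\quad\text{subject to}\quad y_1\ge0,\qquad \begin{bmatrix}1&y_i\\y_i&y_{i+1}\end{bmatrix}\succeq0\quad(1\le i<r).$$
Replacing $\mu$ by $t\mu$ and $y_i$ by $t^{2^{i-r}}y_i$ changes the barrier function only by a constant. Hence $y_1(\mu)=y_1(1)\,\mu^{2^{1-r}}$. Small blocks alone thus do not prevent an exponentially small exponent. For $r\ge3$, Theorem 5.1 shows that Assumption 2 fails.

The second problem is
$$\text{minimize } y_3\quad\text{subject to}\quad y_1\le1,\quad y_2\ge0,\quad \begin{bmatrix}y_1&y_2\\y_2&y_3\end{bmatrix}\succeq0.$$
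Its central path is $y(\mu)=(3/5,\ \sqrt{3\mu/10},\ 3\mu/2)$, which converges with order $\sqrt\mu$. The analytic center of the optimal set is $(1/2,0,0)$. So Assumption 2 fails here too, although the order of convergence is an admissible one.

**Example 3** *Problems with a bounded Jacobian and any prescribed $k\ge2$.*

Split $\mathbb R^n$ into coordinate subspaces $V_0,\dots,V_k$, with orthogonal projections $\Pi_0,\dots,\Pi_k$. Let $K$ map $V_j$ into $V_{j+2}$ for $j\le k-2$, and let it vanish on $V_{k-1}$ and $V_k$. Suppose that for some $c>0$,
$$\|K^r\Pi_j\|^2=c\,\frac{(r!)^2\,k!}{j!\,(2r)!\,(k-j-2r)!}\qquad(j,r\ge0,\ j+2r\le k).\tag{A.1}$$
We first build a semidefinite program from $K$, and then construct $K$.

*The program.* Put
$$\Pi(x)=\sum_jx^j\Pi_j,\qquad \tilde\Pi(y)=\sum_iy^{k-i}\Pi_i.$$
By (A.1) and the multinomial theorem,
$$\Psi(x,t,y):=\big(e^{tK}\Pi(x)e^{tK^{\mathrm T}}\big)\bullet\tilde\Pi(y)=\frac c2\Big((x+y+t)^k+(x+y-t)^k\Big).$$
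Consequently,
$$(\partial_x+\partial_t)(\partial_y-\partial_t)\Psi=0.\tag{A.2}$$
Define
$$L_j=j\Pi_j+K*\Pi_{j-1}\quad(1\le j\le k),\qquad M_i=(k-i)\Pi_i-K^{\mathrm T}*\Pi_{i+1}\quad(0\le i<k).$$
Then
$$(\partial_x+K*)\,\Pi(x)=\sum_jx^{j-1}L_j,\qquad (\partial_y-K^{\mathrm T}*)\,\tilde\Pi(y)=\sum_iy^{k-i-1}M_i.$$
So (A.2) states that $(e^{tK}L_je^{tK^{\mathrm T}})\bullet M_i=0$ for all $i$, $j$ and $t$.

Let the constraint matrices be a basis of
$$\mathcal L^\perp:=\operatorname{span}\{(K^{\mathrm T}*)^rM_i\mid r\ge0,\ 0\le i<k\},$$
and put $C=\Pi_k$ and $b=A(\Pi_0)$. The space $\mathcal L$ contains every $L_j$ and is invariant under $K*$. For $x>0$, the self-adjoint map $Y\mapsto\Pi(x)Y\Pi(x)$ multiplies each of the spanning matrices by a scalar. It therefore preserves both $\mathcal L^\perp$ and $\mathcal L$.

With $\tau=\mu^{1/k}$, set
$$X=e^{\tau K}\Pi(\tau)e^{\tau K^{\mathrm T}},\qquad Z=e^{-\tau K^{\mathrm T}}\tilde\Pi(\tau)e^{-\tau K}.$$
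For $\tau>0$ these matrices are positive definite, and $XZ=\mu I$. At $\tau=0$ they equal $\Pi_0$ and $\Pi_k$. Moreover,
$$\frac{dX}{d\tau}=e^{\tau K}\Big(\sum_j\tau^{j-1}L_j\Big)e^{\tau K^{\mathrm T}}\in\mathcal L,\qquad \frac{dZ}{d\tau}=e^{-\tau K^{\mathrm T}}\Big(\sum_i\tau^{k-i-1}M_i\Big)e^{-\tau K}\in\mathcal L^\perp.$$
Hence both are feasible, Assumption 1 holds, and $(X,Z)$ is the central path. We have $d\ge\dim V_1>0$, and $X-X^*=\tau L_1+O(\tau^2)$ with $L_1\ne0$.

Formula (3.1) is valid for any factorization $X=GG^{\mathrm T}$. Take $G=e^{\tau K}\Pi(\sqrt\tau)$, for which $G^{-1}\mathcal LG^{-\mathrm T}=\mathcal L$. Let $Q_0$ be the orthogonal projection onto $\mathcal L^\perp$. It commutes with $Y\mapsto\Pi(\sqrt\tau)Y\Pi(\sqrt\tau)$, and so
$$Q(\mu)Y=e^{\tau K}\,Q_0\big(e^{-\tau K}Ye^{-\tau K^{\mathrm T}}\big)\,e^{\tau K^{\mathrm T}}.$$
Thus Assumption 2 holds, with $Q^*=Q_0$ and $\|Q^*\|=1$.

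*A matrix $K$ with small blocks.* For each pair $(j,r)$ with $j\ge0$, $r\ge1$ and $j+2r\le k$, introduce one block with basis vectors in $V_j,V_{j+2},\dots,V_{j+2r}$. On this block let $K$ be $\theta_{j,r}$ times the shift that sends each basis vector to the next and the last one to zero. Then
$$\|K^r\Pi_j\|^2=\theta_{j,r}^{2r}+\sum\theta_{j',r'}^{2r},$$
where the sum runs over the blocks with $r'>r$ that meet both $V_j$ and $V_{j+2r}$.

We solve (A.1) for the $\theta_{j,r}$ in order of decreasing $r$. Inductively $\theta_{j',r'}^{2r'}=O(c)$, so the sum is $o(c)$ as $c\to\infty$. For a sufficiently large integer $c$, all the equations therefore have positive solutions.

Finally, add blocks of order one, with $K=0$, until $\dim V_j=c\binom kj$. This is (A.1) for $r=0$. All blocks have order at most $\lfloor k/2\rfloor+1$, and the data of the program inherit this block structure.

Now take the direct sum of these programs for $k'=2,\dots,k$. It has the same bound on the block size, converges with order $\mu^{1/k}$, and has $\|Q^*\|=1$. Its central path contains a nonzero term in $\mu^{1/k'}$ for every such $k'$. It is thus analytic in $\mu^{1/q'}$ only if $\operatorname{lcm}(2,\dots,k)$ divides $q'$.

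*A matrix $K$ of order $2^k$.* Let $V_j$ be the $j$-th exterior power of $\mathbb R^k$, with its standard orthonormal basis $\{e_S\mid|S|=j\}$. Let $K$ be exterior multiplication by
$$\omega=\sum_{i<l}e_i\wedge e_l.$$
A skew-symmetric matrix of even order with all entries above the diagonal equal to $1$ has Pfaffian $1$, as expansion along the first row shows. Therefore
$$\omega^r=r!\sum_{|S|=2r}e_S,\qquad \|K^r\Pi_j\|^2=(r!)^2\binom kj\binom{k-j}{2r}.$$
This is (A.1) with $c=1$, and the proof of Theorem 5.2 is complete.
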